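# A Sharp Analysis of Weight Averaging in the Generalized Neural Tangent Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy gradient descent with weight decay can train a wide network like a kernel method while every weight wanders far from its initial value. The usual explanation of weight averaging, which linearizes the network around nearby checkpoints, is then unavailable. We determine the infinite-width limit of the weight-averaged network for every averaging window, depth and smooth loss. It is a filtered average of the predictions plus an independent untrained network. For tanh-like networks with $L$ layers and few samples relative to the dimension, the best weight average has the signal-to-noise ratio of an ensemble of $\gamma_L^2$ networks, where $\gamma_2^2=4$, $\gamma_3^2=5/2$, $\gamma_4^2=9/4$ and $\gamma_L^2\downarrow e^2/4$. For $L\ge3$ the optimal window is a power of the hyperbolic secant. With many samples, every fixed nontrivial window leaves an error floor on targets that a single checkpoint learns consistently.

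## 1 Introduction

Averaging the weights along a training run is a standard way to remove optimization noise (Polyak and Juditsky, 1992; Izmailov et al., 2018). If a model is linear in its parameters, averaging weights is the same as averaging predictions, and a long window removes all of the noise. The classical neural tangent kernel (NTK) regime (Jacot et al., 2018) inherits this equivalence, because the weights stay where the network is nearly linear.

Chen, Cao, Gu and Zhang (2020) showed that kernel-like training survives gradient noise and weight decay. In their regime only the *distribution* of the weights stays near initialization, and this suffices for their optimization and generalization guarantees. An average of weights, however, depends on the path of each weight and not only on the distribution at each time. This leads to the following question:

> *What does the weight-averaged network compute when the distribution of the weights stays put but the weights do not?*

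We answer this question for their two-layer network and for its deep analogue. Our contributions are as follows.

- We identify the limit of the averaged network. Each Hermite order of the predictor is averaged in time against its own explicit measure, and an independent untrained network is added.
- We find the largest possible benefit of averaging. At equilibrium, the mean of the order-$j$ component is amplified by at most a universal constant $\gamma_j\le2$ for each $j\ge2$. In high dimension, an arbitrarily long run is therefore worth $\gamma_L^2\le4$ independent networks.
- We prove a lower bound on the error of the averaged network that holds for every sample size and every rescaling of the layers. It applies to the $\chi^2$-bounded teachers of Chen et al. (2020).

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $A^+$ for the pseudoinverse and $\odot$ for the entrywise product. $N$ is a standard normal variable and $\delta_t$ is a unit point mass. Jointly Gaussian standard vectors $W,W'$ are *$r$-correlated* if $\mathbb E[WW'^\top]=rI$. A term that tends to zero in probability as the width grows is written $o_P(1)$.

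## 2 Related Work

Izmailov et al. (2018), Wortsman et al. (2022) and Ramé et al. (2022) compare weight averages with ensembles by Taylor expansion in the distance between checkpoints. Jeffares et al. (2024) obtain their near equality when the model gradients stop changing. These arguments do not cover windows comparable to the weight decay time, over which weights and gradients decorrelate. Granziol et al. (2020) observe that the benefit of averaging depends strongly on weight decay. Jordan et al. (2023) observe that interpolating distant networks shrinks the preactivations, and correct this by rescaling. Our results allow each layer to be rescaled.

The closest work on the dynamics is Avidan et al. (2023), who derive a two-time kernel for Langevin training of wide networks by field-theoretic methods. Equation (3.5) below is a form of their description, and we do not claim it as new. It concerns the iterates, whereas our subject is the network at an averaged point far from every iterate. We know of no earlier limit theorem or optimal window for that network.

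Our proofs use the smallness of the Hessian of a wide network (Liu et al., 2020) and the second-order Poincaré inequality of Chatterjee (2009), which Bordino et al. (2023) applied to networks. We also use Hermite expansions of compositional kernels (Daniely et al., 2016) and the passage from prior to posterior by reweighting (Hron et al., 2020). The constants $\gamma_j$ come from a sharp inequality of Sz.-Nagy (1941).

## 3 Problem Setting and Preliminaries

A *query* $q=(x,c)$ consists of an input $x\in\mathbb R^d$ and deterministic layer scales $c\in(0,\infty)^L$. We identify $x$ with $(x,\mathbf 1)$. The network with $L\ge2$ layers and width $m$ is

$$
g^1=c_1W^1x,\qquad g^{l+1}=\frac{c_{l+1}}{\sqrt m}W^{l+1}h(g^l),\qquad F(W,q)=g^L\in\mathbb R,\qquad f(W,q)=\sqrt\tau\,F(W,q).\tag{3.1}
$$

Given training inputs $X=(x_1,\dots,x_n)$ and a loss $\ell:\mathbb R^n\to[0,\infty)$, noisy gradient descent with weight decay is, in continuous time,

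$$
dW_t=-W_t\,dt-\tau^{-1}\nabla_W\,\ell(f(W_t,X))\,dt+\sqrt2\,dB_t.\tag{3.2}
$$

The *square loss* is $\ell(v)=\|v-y\|^2/(2\kappa)$. With this loss and $L=2$, we recover the finite-width dynamics underlying Chen et al. (2020). In terms of their scaling factor $\alpha$ and regularization parameter $\lambda$, we have $\tau=\alpha^2/m$ and $\kappa=n\lambda/(2\alpha^2)$, and time is measured in units of $1/\lambda$. The standard NTK scaling is $\tau=1$, and their mean-field equation corresponds to $\tau=0$.

We consider two initial laws. In the *random start*, $W_0$ is standard Gaussian. In the *equilibrium start*, $W_0$ follows the invariant law of (3.2), which is the standard Gaussian law reweighted by $e^{-\ell(f(W,X))/\tau}$.

A *window* is a finite signed measure $w$ on some interval $[0,T]$, normalized by $\iint e^{-|t-s|}w(dt)w(ds)=1$. It is *nontrivial* unless $w=\pm\delta_t$. The averaged weights are

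$$
\bar W=\int W_t\,w(dt).\tag{3.3}
$$

This covers tail averages, moving averages, checkpoint merges and extrapolations. The normalization makes $\bar W$ standard Gaussian when $\ell=0$. It costs no generality: for $w\ge0$, the ordinary average of total mass one corresponds to the scales $c_l=1/w([0,T])$.

We next define the kernels. For $|r|\le1$, let $\Sigma^1_r(q,q')=rc_1c_1'\langle x,x'\rangle$ and

$$
\Sigma_r^{l+1}(q,q')=r\,c_{l+1}c_{l+1}'\,\mathbb E[h(Z)h(Z')],\tag{3.4}
$$

where $(Z,Z')$ is centered Gaussian with variances $\Sigma^l_1(q,q)$, $\Sigma_1^l(q',q')$ and covariance $\Sigma^l_r(q,q')$. By Lemma 5.1 below, $\Sigma^L_r=\sum_{j\ge1}r^jK^{(j)}$ with positive semidefinite kernels $K^{(j)}$. Here $K^{(j)}$ is the limiting covariance of the part of $F$ of Hermite order $j$ in the weights. The Gaussian process kernel is $K=\sum_jK^{(j)}$, and the NTK is $\sum_jjK^{(j)}$. For $L=2$ and unit inputs, $K^{(k+1)}(x,x')=\hat h_k^2\langle x,x'\rangle^k$, where $\hat h_k$ are the normalized Hermite coefficients of $h$.

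Finally, we define the limit of the iterates. Let $G_t^{(j)}(q)$, $j\ge1$, be independent centered Gaussian processes with covariances $e^{-j|t-s|}K^{(j)}(q,q')$. Set

$$
f_t^{(j)}(q)=\sqrt\tau\,G^{(j)}_t(q)+\int_0^tje^{-j(t-s)}K^{(j)}(q,X)\,b_s\,ds,\qquad f_t=\sum_jf_t^{(j)},\qquad b_t=-\nabla\ell(f_t(X)).\tag{3.5}
$$

Summing over $j$ gives a Volterra equation for $f_t(X)$ with a bounded kernel. If $\nabla\ell$ is Lipschitz, Picard iteration and Gronwall's inequality give a unique solution, which is a Lipschitz function of the Gaussian input in $L^2[0,T]$. For the equilibrium start, we reweight the law of (3.5) by $e^{-\ell(f_0(X))/\tau}$.

## 4 Main Results

Unless stated otherwise, $m\to\infty$ with the data, the loss, $L$, $\tau>0$ and the window fixed. The first assumption is used throughout.

**Assumption 4.1.** All inputs have unit norm. The activation $h$ is $C^2$, and $h,h',h''$ are bounded. The gradient of $\ell$ is Lipschitz.

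This allows the sigmoid and tanh activations, and the square and logistic losses. The last two theorems need more structure.

**Assumption 4.2.** The activation is odd with $h'>0$, and $\ell$ is the square loss.

For the square loss we write $a=(K(X,X)+\kappa I)^{-1}y$.

### 4.1 The Limit of the Averaged Network

A window enters through the functions

$$
\rho_-(t)=\int_{s\le t}e^{-(t-s)}w(ds),\qquad\rho_+(t)=\int_{s>t}e^{-(s-t)}w(ds),\qquad\rho=\rho_-+\rho_+.
$$

When $\ell=0$, the vectors $\bar W$ and $W_t$ are $\rho(t)$-correlated. Put $\nu_1=w$, and define

$$
\nu_j=\rho^{j-1}w+2(j-1)\rho^{j-2}\rho_-\rho_+\,dt\quad(j\ge2),\qquad M_j=\nu_j([0,T]),\qquad P_j=\int\rho^j\,d\nu_j.\tag{4.1}
$$

Each $\nu_j$ is supported in $[0,T]$, and is nonnegative if $w$ is.

**Theorem 4.3.** Under Assumption 4.1 and for either start, $\big(f(W_t,q),f(\bar W,q)\big)_{t,q}$ converges in finite-dimensional distributions to $\big(f_t(q),\bar f(q)\big)_{t,q}$, where

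$$
\bar f=\sum_{j\ge1}\bar f^{(j)},\qquad\bar f^{(j)}=\int f_t^{(j)}\,\nu_j(dt)+\sqrt{\tau(1-P_j)}\;\tilde G^{(j)}.\tag{4.2}
$$

The $\tilde G^{(j)}$ are centered Gaussian processes with covariances $K^{(j)}$, independent of each other and of (3.5). Moreover $1=P_1\ge P_2\ge\cdots\ge0$, and $P_2<1$ for every nontrivial window.

For $j=1$, formula (4.2) is the classical equality of weight averaging and prediction averaging. But $K^{(1)}$ does not depend on the inputs, so this equality only concerns a constant function. Every other order is averaged against a different measure, and receives fresh noise that training never saw.

The same filter appears in the mean-field setting. There a single neuron $z=(\theta,u)$ has output $\psi(z,q)=c_2u\,h(c_1\langle\theta,x\rangle)$ and follows

$$
dz_t=-z_t\,dt+\frac1{\alpha\kappa}\sum_i\big(y_i-\alpha\mathbb E\psi(z_t,x_i)\big)\nabla\psi(z_t,x_i)\,dt+\sqrt2\,dB_t,\qquad z_0\sim\mathcal N(0,I).\tag{4.3}
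$$

The law of $z_t$ solves the PDE of Chen et al. (2020), in our time units.

**Proposition 4.4.** Let $L=2$, let $z_t$ solve (4.3) with $\kappa$ fixed, and put $\bar z=\int z_t\,w(dt)$. Under Assumption 4.1, $\alpha\mathbb E\psi(\bar z,q)=\bar f(q)+O(1/\alpha)$ as $\alpha\to\infty$, where $\bar f$ is given by (3.5) and (4.2) with $\tau=0$. If the window is delayed by $t_0$, then $\bar f(q)=\sum_jM_jK^{(j)}(q,X)a+O(e^{-t_0})$.

Thus averaging multiplies the degree-$k$ term of the kernel predictor by $M_{k+1}$.

### 4.2 The Best Possible Window

Let $K_\parallel^{(j)}(q,q')=K^{(j)}(q,X)K^{(j)}(X,X)^+K^{(j)}(X,q')$ be the part of $K^{(j)}$ that the training inputs can see. Define $\gamma_2=2$ and

$$
\gamma_j=2\left(\frac{\Gamma(3/2+\epsilon)}{\Gamma(3/2)\,\Gamma(2+\epsilon)}\right)^{1/\epsilon},\qquad\epsilon=\frac2{j-2},\qquad j\ge3.
$$

**Theorem 4.5.** Under Assumption 4.1 and the equilibrium start, let $\mu_j(q)=\mathbb Ef_0^{(j)}(q)$. Then

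$$
\mathbb E\bar f(q)=\sum_jM_j\,\mu_j(q),\qquad\operatorname{Var}\bar f(q)\ge\tau\sum_j\Big[K^{(j)}(q,q)-P_jK^{(j)}_\parallel(q,q)\Big].\tag{4.4}
$$

For the square loss, $\mu_j(q)=K^{(j)}(q,X)a$, and if also $w\ge0$ and $j\ge2$, then

$$
\big|\tau^{-1}\operatorname{Var}\bar f^{(j)}(q)-K^{(j)}(q,q)\big|\le4K_\parallel^{(j)}(q,q).\tag{4.5}
$$

For $j\ge2$, the supremum of $|M_j|$ over all windows is $\gamma_j$, and $\gamma_j$ decreases to $e/2$. For $j=2$ the supremum is approached by long uniform windows. For $j\ge3$ it is approached by translated truncations of

$$
w(dt)\propto\operatorname{sech}^{\frac{2(j-1)}{j-2}}\Big(\frac{(j-2)t}2\Big)\,dt.\tag{4.6}
$$

In our normalization, averaging leaves the variance in unseen directions unchanged. Its only benefit there is to amplify the signal, and the amplification is bounded.

To turn this into a statement about the whole network, let $x$ be uniform on the sphere and define

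$$
\mathrm{SNR}(w)=\sup_c\frac{\mathbb E_x\big(\mathbb E\bar f(x,c)\big)^2}{\mathbb E_x\operatorname{Var}\bar f(x,c)}.
$$

The value $\mathrm{SNR}(\delta_0)$ belongs to an optimally rescaled single checkpoint. Averaging the predictions of $k$ independent checkpoints multiplies it by exactly $k$.

**Theorem 4.6.** Suppose that Assumptions 4.1 and 4.2 hold with the equilibrium start, that $y\ne0$, and that $(\langle x_i,x_k\rangle)_{i,k}\succeq\sigma I$ with $\sigma>0$. There is a constant $C=C(h,L,\sigma)$ such that, if $d\ge Cn$, then

$$
\left|\frac{\sup_w\mathrm{SNR}(w)}{\mathrm{SNR}(\delta_0)}-\gamma_L^2\right|\le\frac{Cn}d.
$$

For each nonnegative window, $\mathrm{SNR}(w)/\mathrm{SNR}(\delta_0)$ is within $Cn/d$ of $M_L^2$.

| Layers | Equivalent ensemble size $\gamma_L^2$ | Optimal window |
|---|---|---|
| $2$ | $4$ | long and flat |
| $3$ | $5/2$ | $\operatorname{sech}^4(t/2)$ |
| $4$ | $9/4$ | $\operatorname{sech}^3t$ |
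| $L\to\infty$ | $e^2/4\approx1.85$ | close to $\operatorname{sech}^2(Lt/2)$ |

These values do not depend on the activation, the labels, $\tau$ or $\kappa$. For deep networks the optimal horizon is of the order of the weight decay time divided by the depth.

For individual degrees, the same constants hold at larger sample sizes. Let $L=2$. The trace of an operator of rank $n$ is at most $\sqrt n$ times its Hilbert–Schmidt norm, so $\mathbb E_xK_\parallel^{(k+1)}(x,x)\le\hat h_k^2\sqrt{n(2k-1)!!/d^k}$. By (4.5), the degree-$k$ term gains the factor $M_{k+1}^2(1+o(1))$ whenever $w\ge0$ and $n=o(d^k)$.

### 4.3 Generalization Lower Bound

**Theorem 4.7.** Suppose that Assumptions 4.1 and 4.2 hold with the equilibrium start. Let $y_i=f^*(x_i)$, where $f^*$ has squared norm at most $D$ in the reproducing kernel Hilbert space of $K$. For a nontrivial window put

$$
\Upsilon=\frac{D\,\sup_{j\ge L}M_j^2}{\tau(1-P_L)}\le\frac{D\gamma_L^2}{\tau(1-P_L)}.
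$$

Then for every training set and every query $q=(x,c)$ with $f^*(x)\ne0$,

$$
\mathbb E\big(\bar f(q)-f^*(x)\big)^2\ge\frac{f^*(x)^2}{1+\Upsilon},\qquad\mathbb P\big(\bar f(q)f^*(x)<0\big)\ge\mathbb P\big(N>\sqrt\Upsilon\big).
$$

In contrast, if the training inputs are i.i.d. and $x$ lies in their support, then $\mathbb E(f_t(x)-f^*(x))^2\to0$ almost surely as $n\to\infty$.

A two-layer teacher $f^*=\int uh\,dp_{\rm true}$ equals $\mathbb E_{p_0}[uh\,(p_{\rm true}/p_0-1)]$, where $p_0$ is the Gaussian initialization. We may therefore take $D=D_{\chi^2}(p_{\rm true}\|p_0)$. Chen et al. (2020) prove classification error $O(\sqrt{D/n})$, plus a confidence term, for such teachers at $\tau=0$. Theorem 4.7 shows that at any $\tau>0$ a single checkpoint still learns them, while a fixed nontrivial average does not.

Long windows can erase training altogether. For the uniform window on $[0,T]$ we have $\|\rho\|_\infty=O(T^{-1/2})$, and Lemma 5.4 gives $|M_j|\le j\|\rho\|_\infty^{j-2}$ and $P_2\le2\|\rho\|_\infty^2$. Hence $\Upsilon\to0$ as $T\to\infty$ when $L\ge3$, and the classification error tends to $1/2$.

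## 5 Proof of the Main Results

The lemmas in this section are proved in Appendix A, and Proposition 4.4 in Appendix B.

### 5.1 Proof of Theorem 4.3

We first treat the random start. Let $W_t^0$ solve (3.2) with $\ell=0$, using the same initial point and the same noise, and let $\bar W^0=\int W^0_t\,w(dt)$. This *free path* is a stationary Ornstein–Uhlenbeck process. Although $W_t$ moves far from $W_0$, it stays at bounded distance from $W^0_t$, so we linearize around the free path.

**Step 1: The network along the free path.**

**Lemma 5.1.** Let $W,W'$ be $r$-correlated standard Gaussian weights, and fix queries $q,q'$.

(a) $\mathbb EF(W,q)=0$, and all moments of $F(W,q)$ and $\|\nabla F(W,q)\|$ are bounded in $m$.

(b) For every $R$, the quantity $\varepsilon_R(W)=\sup_{\|\Delta\|\le R}\|\nabla^2F(W+\Delta,q)\|_2$ tends to zero in $L^p$ for all $p<\infty$.

(c) $\mathbb E[F(W,q)F(W',q')]\to\Sigma_r^L(q,q')=\sum_jr^jK^{(j)}(q,q')$, where the $K^{(j)}$ are positive semidefinite and $\sum_jjK^{(j)}(q,q)<\infty$.

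(d) If $|r|<1$, then $\langle\nabla F(W,q),\nabla F(W',q')\rangle\to\Theta_r(q,q'):=\sum_jjr^{j-1}K^{(j)}(q,q')$ in $L^2$.

**Lemma 5.2.** The path $F(W^0_\cdot,X)\in L^2([0,T];\mathbb R^n)$ and any finitely many variables $F(W_t^0,q)$, $F(\bar W^0,q)$ converge jointly in law to centered jointly Gaussian limits $G_\cdot(X)$, $G_t(q)$, $\bar G(q)$. Their covariances are

$$
\mathbb E[G_tG_s]=\Sigma^L_{e^{-|t-s|}},\qquad\mathbb E[\bar GG_t]=\Sigma^L_{\rho(t)},\qquad\mathbb E[\bar G\bar G]=K.
$$

**Step 2: The effect of training.** Write $b_t^m=-\nabla\ell(f(W_t,X))$.

**Lemma 5.3.** For every window,

$$
f(\bar W,q)=\sqrt\tau F(\bar W^0,q)+\int_0^T\rho_+(s)\,\Theta_{\rho(s)}(q,X)\,b^m_s\,ds+o_P(1).\tag{5.1}
$$

For the windows $\delta_t$, the error is also $o_P(1)$ in $L^2([0,T],dt)$.

**Step 3: Identities for the window.** The next lemma shows that the same measure $\nu_j$ represents both the free term and the training term in (5.1).

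**Lemma 5.4.** For every $j\ge1$, every $t$ and almost every $s$,

$$
\int e^{-j|t-t'|}\nu_j(dt')=\rho(t)^j,\qquad\int_{t'>s}e^{-j(t'-s)}\nu_j(dt')=\rho(s)^{j-1}\rho_+(s).\tag{5.2}
$$

Furthermore,

$$
\int_{\mathbb R}(\rho^2+\rho'^2)=2,\qquad M_j=\frac j2\int_{\mathbb R}\rho^j,\qquad P_j=2j\int_{\mathbb R}\rho^{2j-2}\rho_+^2.\tag{5.3}
$$

We have $1=P_1\ge P_2\ge\cdots$. If $w$ is nontrivial, then $\|\rho\|_\infty<1$ and $P_2<1$.

*Proof of Theorem 4.3.* By the first identity in (5.2), $\int G_t^{(j)}d\nu_j$ has covariance $\rho(s)^jK^{(j)}$ with $G_s^{(j)}$, and covariance $P_jK^{(j)}$ with itself. The limit in Lemma 5.2 can therefore be realized as

$$
G_t=\sum_jG_t^{(j)},\qquad\bar G=\sum_j\bar G^{(j)},\qquad\bar G^{(j)}=\int G_t^{(j)}d\nu_j+\sqrt{1-P_j}\,\tilde G^{(j)}.
$$

For $w=\delta_t$, the kernel in (5.1) is $\mathbf 1_{s<t}\sum_jje^{-j(t-s)}K^{(j)}$. Hence $f(W_\cdot,X)$ solves the Volterra equation of (3.5) with input $\sqrt\tau F(W^0_\cdot,X)+o_P(1)$. The solution map is continuous, so $b^m\to b$ in law in $L^2[0,T]$, jointly with the variables of Lemma 5.2. By (5.1), $f(W_t,q)$ and $f(\bar W,q)$ converge jointly to $f_t(q)$ and

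$$
\sum_j\Big[\sqrt\tau\,\bar G^{(j)}(q)+\int_0^Tj\rho(s)^{j-1}\rho_+(s)K^{(j)}(q,X)\,b_s\,ds\Big].\tag{5.4}
$$

This series converges in $L^2$, since $|\rho|\le1$ and $\sum_jj\|K^{(j)}(q,X)\|<\infty$. Integrating (3.5) against $\nu_j$ and using the second identity in (5.2) shows that the $j$th term is $\bar f^{(j)}(q)$.

For the equilibrium start, the law of the whole path is reweighted by $e^{-\ell(f(W_0,X))/\tau}$. This is a positive, bounded, continuous function of variables that converge jointly with the others, so the limit is reweighted in the same way. The weight does not involve the $\tilde G^{(j)}$, which remain independent. The claims about $P_j$ are in Lemma 5.4. ∎

### 5.2 Proof of Theorem 4.5

**Step 1: Stationarity of the limit.**

**Lemma 5.5.** For the equilibrium start, the law of $(f_t^{(j)})_{j\ge1}$ does not depend on $t$.

**Step 2: A variational problem.** By (5.3), maximizing $M_j$ means maximizing an $L^j$ norm on a sphere of $H^1(\mathbb R)$. The solution is Sz.-Nagy's inequality, whose proof we include to fix the constants.

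**Lemma 5.6.** Let $j\ge2$. If $\rho\in H^1(\mathbb R)$ and $\int(\rho^2+\rho'^2)=2$, then $\frac j2\int|\rho|^j\le\gamma_j$. For $j\ge3$, equality holds for a multiple of $\operatorname{sech}^{2/(j-2)}((j-2)t/2)$, and this function satisfies $\rho-\rho''\propto\rho^{j-1}$. The sequence $\gamma_j$ decreases to $e/2$.

*Proof of Theorem 4.5.* The formula for the mean follows from (4.2) and Lemma 5.5. For the variance, put

$$
f^{(j)}_{t,\parallel}(q)=K^{(j)}(q,X)K^{(j)}(X,X)^+f_t^{(j)}(X).
$$

The training term in (3.5) cancels in $f_t^{(j)}-f_{t,\parallel}^{(j)}$. This difference is a centered Gaussian process with covariance $\tau e^{-j|t-s|}(K^{(j)}-K^{(j)}_\parallel)$. The differences are independent over $j$, and independent of the family $(G_s^{(k)}(X))_{k,s}$. That family determines all the $f^{(k)}_{t,\parallel}$ and the equilibrium weight.

Consequently $\bar f^{(j)}(q)$ equals $\int f^{(j)}_{t,\parallel}(q)\,d\nu_j$ plus a Gaussian term of variance

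$$
\tau P_j\big(K^{(j)}-K_\parallel^{(j)}\big)(q,q)+\tau(1-P_j)K^{(j)}(q,q)=\tau\big(K^{(j)}-P_jK_\parallel^{(j)}\big)(q,q).
$$

These Gaussian terms are independent of each other and of the parallel parts. This proves (4.4).

For the square loss, the reweighting is Gaussian conditioning on an observation $y$ of $f_0(X)$ with noise covariance $\tau\kappa I$. Hence $\mu_j(q)=K^{(j)}(q,X)a$ and $\operatorname{Var}f^{(j)}_{0,\parallel}(q)\le\tau K_\parallel^{(j)}(q,q)$. If $w\ge0$, stationarity and Minkowski's inequality bound the variance of $\int f^{(j)}_{t,\parallel}(q)\,d\nu_j$ by $\tau M_j^2K_\parallel^{(j)}(q,q)$. Lemmas 5.4 and 5.6 give $|M_j|\le\gamma_j\le2$, and (4.5) follows.

It remains to show sharpness. The map $w\mapsto\rho$ is continuous from total variation to $H^1$, with inverse $w=(\rho-\rho'')/2$, and $\int\rho^j$ is continuous on $H^1$. Normalized truncations of (4.6) therefore give $M_j\to\gamma_j$ for $j\ge3$. For the uniform window,

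$$
\rho(t)=\frac{2-e^{-t}-e^{t-T}}{\sqrt{2(T-1+e^{-T})}}\qquad(0\le t\le T),
$$

so $M_2=\int\rho^2\to2$ as $T\to\infty$. ∎

### 5.3 Proof of Theorems 4.6 and 4.7

Both proofs use the structure of the kernels for an odd activation. Write $v(c)=K(q,q)$, which does not depend on $x$.

**Lemma 5.7.** Under Assumptions 4.1 and 4.2, $K^{(j)}=0$ for $j<L$, and

$$
K^{(L)}(q,q')=\phi(c)\phi(c')\langle x,x'\rangle,\qquad K^{(j)}(q,q')=\sum_{k\ge3\text{ odd}}C_{jk}(c,c')\langle x,x'\rangle^k\quad(j>L).
$$

Here $\phi>0$, and the $C_{jk}$ are positive semidefinite kernels. Neither depends on $d$. If $c=(c_1,1,\dots,1)$ and $c_1\to0$, then $v(c)/\phi(c)^2\to1$.

*Proof of Theorem 4.6.* Put $S=\phi(\mathbf 1)^2\|\sum_ia_ix_i\|^2/(\tau d)>0$. The function $\mu_L(\cdot,c)$ has norm $\phi(c)\sqrt{\tau S}$ in $L^2$ of the sphere.

We begin with an upper bound for an arbitrary window. For $k\ge3$ we have $\mathbb E_x\langle x,x_i\rangle^{2k}\le15/d^3$. Also

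$$
\sum_{j,k}|C_{jk}(c,\mathbf 1)|\le\sqrt{v(c)v(\mathbf 1)},\qquad\|a\|_1\le\sqrt{n/\sigma}\,\Big\|\sum_ia_ix_i\Big\|.
$$

Since $|M_j|\le2$ and $\phi(c)^2\le v(c)$, formula (4.4) gives

$$
\Big(\mathbb E_x\big(\mathbb E\bar f(x,c)\big)^2\Big)^{1/2}\le\sqrt{\tau v(c)S}\,\big(|M_L|+C\sqrt n/d\big).\tag{5.5}
$$

For fixed $c$, regard $K^{(j)}$ as an operator on $L^2$ of the sphere. It is odd and rotation invariant, so each nonzero eigenvalue has multiplicity at least $d$. Its norm is thus at most its trace divided by $d$. As $0\preceq K_\parallel^{(j)}\preceq K^{(j)}$ and $K_\parallel^{(j)}$ has rank at most $n$,

$$
\mathbb E_xK_\parallel^{(j)}(q,q)\le\frac ndK^{(j)}(q,q).\tag{5.6}
$$

Therefore $\mathbb E_x\operatorname{Var}\bar f\ge\tau v(c)(1-n/d)$ by (4.4). Together with (5.5), this gives

$$
\sqrt{\mathrm{SNR}(w)/S}\le|M_L|+Cn/d.\tag{5.7}
$$

For the lower bound let $w\ge0$. Then $\int j\rho^{j-1}\rho_+=M_j\le2$ with a nonnegative integrand, and $\mathbb E\|b_s\|^2$ is finite and constant in $s$. Moreover

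$$
\sum_{j>L}|K^{(j)}(q,x_i)|\le\sqrt{(v(c)-\phi(c)^2)\,v(\mathbf 1)}.
$$

Since the equilibrium weight is bounded, (5.4) yields $\mathbb E(\bar f(q)-\bar f^{(L)}(q))^2\le C'(v(c)-\phi(c)^2)$, with $C'$ independent of $q$. By Lemma 5.7 this is $o(\phi(c)^2)$ along $c=(c_1,1,\dots,1)$ as $c_1\to0$. By (4.5) and (5.6), $\mathbb E_x\operatorname{Var}\bar f^{(L)}\le\tau\phi(c)^2(1+4n/d)$. Letting $c_1\to0$ gives

$$
\mathrm{SNR}(w)/S\ge M_L^2/(1+4n/d).\tag{5.8}
$$

The window $\delta_0$ has $M_L=1$, and nonnegative windows approach $\sup_w|M_L|=\gamma_L$. Both claims now follow from (5.7) and (5.8). ∎

*Proof of Theorem 4.7.* We have $a^\top K(X,X)a\le a^\top y\le\sqrt{D\,a^\top K(X,X)a}$, so $a^\top K(X,X)a\le D$. By Cauchy–Schwarz,

$$
\sum_j|\mu_j(q)|\le\sum_j\sqrt{K^{(j)}(q,q)\;a^\top K^{(j)}(X,X)a}\le\sqrt{v(c)D}.
$$

Only orders $j\ge L$ occur, and for these $P_j\le P_L<1$. Thus (4.4) gives $\operatorname{Var}\bar f(q)\ge\tau(1-P_L)v(c)>0$, and hence

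$$
\big(\mathbb E\bar f(q)\big)^2\le\Upsilon\operatorname{Var}\bar f(q).
$$

For the square loss, (3.5) is linear and $\bar f(q)$ is Gaussian, which proves the classification bound. The squared error bound follows by applying Cauchy–Schwarz to

$$
|f^*(x)|\le|f^*(x)-\mathbb E\bar f(q)|+\sqrt{\Upsilon\operatorname{Var}\bar f(q)}.
$$

By Lemma 5.5, a single checkpoint has mean $K(x,X)a$ and variance $\tau V_n(x)$, where

$$
V_n(x)=\min_{\beta\in\mathbb R^n}\Big\|K(\cdot,x)-\sum_i\beta_iK(\cdot,x_i)\Big\|_K^2+\kappa\|\beta\|^2.
$$

The mean equals $\beta^\top y$ at the minimizer, so the squared bias is at most $DV_n(x)$. Almost surely, every neighborhood of $x$ eventually contains arbitrarily many training inputs. Spreading $\beta$ uniformly over them and using the continuity of $K$ shows that $V_n(x)\to0$. ∎

## 6 Conclusion

Closeness of the weight distribution to initialization is enough for kernel-like training, but not for weight averaging to act like ensembling. In this regime the averaged network is an explicit filter of the predictions plus an untrained network. In high dimension the best filter is worth between $e^2/4$ and four independent networks, depending only on the depth.

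Our results concern continuous time and a window that is fixed as the width grows. The optimal gain of the whole network for $n$ comparable to $d$, and its analogue under feature learning, remain open.

## Appendix A: Proof of Lemmas in Section 5

### A.1 Proof of Lemma 5.1

In (a) and (b) the scales only change constants, so take $c=\mathbf 1$. The variable $\Lambda=1+m^{-1/2}\sum_{l\ge2}\|W^l\|_2$ has all moments bounded in $m$. We write $\lesssim$ for inequalities that hold up to a polynomial in $\Lambda$ and $R$.

(a) Given the lower layers, $F$ is centered Gaussian with variance at most $\|h\|_\infty^2$. Let dots denote derivatives in a unit direction $V$. Then $\dot g^1=V^1x$ and

$$
\dot g^{l+1}=m^{-1/2}\big(V^{l+1}h(g^l)+W^{l+1}(h'(g^l)\odot\dot g^l)\big).
$$

Hence $\|\dot g^l\|\lesssim1$ throughout the ball of radius $R$ around $W$. In particular $\|\nabla F\|\lesssim1$.

(b) Define the backward vectors by $\beta^L=1$, $\chi^l=m^{-1/2}(W^{l+1})^\top\beta^{l+1}$ and $\beta^l=h'(g^l)\odot\chi^l$. Their norms are $\lesssim1$ on the ball. Differentiating once more gives

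$$
\ddot F=\sum_{l<L}\Big[2m^{-1/2}\big\langle\beta^{l+1},V^{l+1}(h'(g^l)\odot\dot g^l)\big\rangle+\big\langle\chi^l,h''(g^l)\odot\dot g^l\odot\dot g^l\big\rangle\Big].
$$

Thus $\|\nabla^2F\|_2\lesssim m^{-1/2}+\max_l\|\chi^l\|_\infty$ at each point of the ball.

Let $\omega_l=m^{-1/2}+\max_{l<k<L}\|\chi^k\|_\infty$, evaluated at $W$, with $\omega_{L-1}=m^{-1/2}$. Consider weights $\tilde W$ with $\|\tilde g^k-g^k\|\lesssim1$ for $k>l$ and $\|\tilde W^k-W^k\|\lesssim1$ for $k>l+1$. For $l<k<L$,

$$
\|\tilde\chi^k-\chi^k\|\lesssim m^{-1/2}+\|\tilde\beta^{k+1}-\beta^{k+1}\|,\qquad\|\tilde\beta^k-\beta^k\|\lesssim\|\tilde\chi^k-\chi^k\|+\|\chi^k\|_\infty.
$$

It follows that $\|\tilde\beta^{l+1}-\beta^{l+1}\|\lesssim\omega_l$. We use this twice.

First, obtain $\tilde W$ by setting the $i$th column $W^{l+1}_i$ of $W^{l+1}$ to zero. Then

$$
\big|\chi^l_i-m^{-1/2}\langle W_i^{l+1},\tilde\beta^{l+1}\rangle\big|\lesssim\omega_l.
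$$

The vector $\tilde\beta^{l+1}$ is independent of that column, so the term $m^{-1/2}\langle W_i^{l+1},\tilde\beta^{l+1}\rangle$ has $L^p$ norm $O(m^{-1/2})$. Its maximum over $i$ has $L^p$ norm $O(m^{1/p-1/2})$. Downward induction on $l$ and Hölder's inequality show that $\|\chi^l\|_\infty\to0$ in every $L^p$.

Second, every $\tilde W$ in the ball satisfies the same conditions, and $\|\tilde W^{l+1}-W^{l+1}\|\le R$. Hence $\|\tilde\chi^l-\chi^l\|\lesssim\omega_l$ uniformly on the ball, which proves (b).

(c) Condition on the first $l$ layers of both networks. The coordinate pairs of $g^{l+1}(W,q)$ and $g^{l+1}(W',q')$ are then i.i.d. centered Gaussian. Their covariance is $rc_{l+1}c'_{l+1}m^{-1}\langle h(g^l),h(g'^l)\rangle$, with analogous variances. The law of large numbers, induction on $l$ and bounded convergence give the limit (3.4).

The Hermite expansion in the weights gives positive semidefinite kernels $K_m^{(j)}$ such that

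$$
\mathbb E[F(W,q)F(W',q')]=\sum_{j\ge1}r^jK_m^{(j)}(q,q'),\qquad\mathbb E\langle\nabla F(W,q),\nabla F(W',q')\rangle=\sum_{j\ge1}jr^{j-1}K_m^{(j)}(q,q').
$$

By (a), $\sum_jjK_m^{(j)}(q,q)$ is bounded in $m$. The first series therefore has uniformly small tails on $[-1,1]$. Every subsequential limit of its coefficients expands $\Sigma_r^L$, so the coefficients converge. Fatou's lemma gives $\sum_jjK^{(j)}(q,q)<\infty$.

(d) For $|r|<1$ the second series converges to $\Theta_r$. By the Gaussian Poincaré inequality, the variance of the inner product is at most

$$
\mathbb E\big(\|\nabla^2F(W,q)\|_2\|\nabla F(W',q')\|+\|\nabla^2F(W',q')\|_2\|\nabla F(W,q)\|\big)^2,
$$

which tends to zero by (a) and (b). ∎

### A.2 Proof of Lemma 5.2

We use the following result (Chatterjee, 2009, Theorem 2.2). Let $Z$ be a standard Gaussian vector and $\varphi\in C^2$, and suppose that $\varphi(Z)$ has a finite fourth moment and variance $s^2>0$. Then its total variation distance from the Gaussian law with the same mean and variance is at most

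$$
2\sqrt5\,s^{-2}\big(\mathbb E\|\nabla\varphi(Z)\|^4\big)^{1/4}\big(\mathbb E\|\nabla^2\varphi(Z)\|_2^4\big)^{1/4}.
$$

Any finitely many of the vectors $W_t^0,\bar W^0$ can be written as $A_kZ$ with $A_kA_k^\top=I$. Apply the inequality to a linear combination of the variables $F(A_kZ,q_k)$. Its variance converges by Lemma 5.1(c). If the limit is positive, the bound tends to zero by Lemma 5.1(a,b). Otherwise the combination tends to zero in $L^2$. This proves finite-dimensional convergence with the stated covariances.

Finally,

$$
\mathbb E|F(W_t^0,q)-F(W_s^0,q)|^2=2\sum_j(1-e^{-j|t-s|})K_m^{(j)}(q,q)\le C|t-s|,
$$

and the limit satisfies the same bound. Step functions therefore approximate the paths in mean square, uniformly in $m$. This gives convergence in $L^2[0,T]$. ∎

### A.3 Proof of Lemma 5.3

Let $\Delta_t=W_t-W_t^0$, and let $\varepsilon_R$ denote the maximum over the finitely many queries involved. Subtracting the two equations gives

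$$
\sqrt\tau\,\Delta_t=\int_0^te^{-(t-s)}\sum_ib^m_{s,i}\nabla F(W_s,x_i)\,ds.\tag{A.1}
$$

Put $Y_t=1+\|F(W_t^0,X)\|+\sum_i\|\nabla F(W^0_t,x_i)\|+R\,\varepsilon_R(W_t^0)$. Until $\|\Delta_t\|$ reaches $R$, we have $\|\nabla F(W_t,x_i)\|\le Y_t$ and $\|b_t^m\|\le CY_t(1+\|\Delta_t\|)$, with $C$ independent of $R$. Up to that time, Gronwall's inequality gives

$$
\log(1+\|\Delta_t\|)\le C\int_0^TY_s^2\,ds.
$$

By Lemma 5.1, $\limsup_m\mathbb E\int_0^TY_s^2\,ds$ has a bound independent of $R$. Hence

$$
\limsup_m\mathbb P\Big(\sup_{t\le T}\|\Delta_t\|\ge R\Big)\le\frac{C}{\log(1+R)}.
$$

It therefore suffices to fix $R$ and work on the event $\sup_t\|\Delta_t\|<R$. On this event $\|b^m\|_{L^2[0,T]}$ is bounded in probability.

Integrating (A.1) against $w$ gives

$$
\sqrt\tau(\bar W-\bar W^0)=\int_0^T\rho_+(s)\sum_ib^m_{s,i}\nabla F(W_s,x_i)\,ds.
$$

Also $\|\bar W-\bar W^0\|\le R':=R\,|w|([0,T])$. Expand $F$ to first order at $\bar W^0$, replace $\nabla F(W_s,x_i)$ by $\nabla F(W_s^0,x_i)$, and replace the resulting inner products by $\Theta_{\rho(s)}$. By Cauchy–Schwarz, the error in (5.1) is at most $C(1+\|b^m\|_{L^2})\mathcal E_w$, where

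$$
\mathcal E_w=\varepsilon_{R'}(\bar W^0)+\|\nabla F(\bar W^0,q)\|\,\|\varepsilon_R(W^0_\cdot)\|_{L^2}+\sum_i\big\|\langle\nabla F(\bar W^0,q),\nabla F(W^0_\cdot,x_i)\rangle-\Theta_{\rho(\cdot)}(q,x_i)\big\|_{L^2}.
$$

The $L^2$ norms are over $[0,T]$, and $C$ depends on $w$ only through its total variation. We have $|\rho(s)|<1$ for almost every $s$, by Lemma 5.4 for nontrivial windows and directly for point masses. Lemma 5.1 and dominated convergence then give $\mathbb E\mathcal E_w^2\to0$. The quantities $\mathbb E\mathcal E_{\delta_t}^2$ are bounded uniformly in $t$ and $m$, so also $\int_0^T\mathbb E\mathcal E_{\delta_t}^2\,dt\to0$. ∎

### A.4 Proof of Lemma 5.4

Let $\nu$ be a finite signed measure and $\varphi=e^{-j|\cdot|}*\nu$. Then $\varphi$ is the unique bounded distributional solution of $j^2\varphi-\varphi''=2j\nu$, and

$$
\int_{t'>s}e^{-j(t'-s)}\nu(dt')=\tfrac12\big(\varphi(s)+\varphi'(s)/j\big)\quad\text{for almost every }s.
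$$

In particular $\rho'=\rho_+-\rho_-$, $\rho''=\rho-2w$ and $\rho^2-\rho'^2=4\rho_-\rho_+$. Since $\rho$ is Lipschitz and $\rho'$ has bounded variation, the product rule gives

$$
j^2\rho^j-(\rho^j)''=2j\rho^{j-1}w+j(j-1)\rho^{j-2}(\rho^2-\rho'^2)\,dt=2j\nu_j.
$$

This proves (5.2). Integrating the same equation gives the formula for $M_j$. Testing it against $\rho^j$, and using $\int\rho^{2j-1}\rho'=0$, gives

$$
P_j=\frac j2\int\rho^{2j-2}(\rho^2+\rho'^2)=\frac j2\int\rho^{2j-2}(\rho\pm\rho')^2=2j\int\rho^{2j-2}\rho_\pm^2.
$$

The normalization of $w$ says that $P_1=1$. This completes (5.3) and shows that $2\rho_\pm^2$ are probability densities.

Let $U_\pm$ be their distribution functions. Since $(\rho^2)'=2\rho_+^2-2\rho_-^2$, we have $\rho^2=U_+-U_-$. Let $T_1,T_2,\dots$ be i.i.d. with distribution function $U_+$. Integrating over the position of the maximum gives

$$
P_j=j\int(U_+-U_-)^{j-1}dU_+=\mathbb P\Big(U_+\big(\min_{i\le j}T_i\big)\ge U_-\big(\max_{i\le j}T_i\big)\Big).
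$$

These events decrease in $j$, and hence so does $P_j$.

The kernel $e^{-|t-s|}$ defines an inner product on finite signed measures, and $\rho(t)$ is the inner product of the unit vectors $w$ and $\delta_t$. Thus $|\rho(t)|\le1$, with equality only if $w=\pm\delta_t$. As $\rho$ is continuous and vanishes at infinity, nontrivial windows have $\|\rho\|_\infty<1$.

Finally, $1-P_2=2\int U_-\,dU_+$. If this vanishes, then $U_+(t_0)=1$ at $t_0=\sup\{t:U_-(t)=0\}$. Then $\rho(t_0)^2=1$, and $w$ is trivial. ∎

### A.5 Proof of Lemma 5.5

Restrict to finitely many queries, including $X$, and keep only the orders $j\le J$ in (3.5). The truncated system can be realized as $f^{(j)}=\sqrt\tau(K^{(j)})^{1/2}\xi^{(j)}$, where

$$
d\xi^{(j)}=-j\nabla_{\xi^{(j)}}\mathcal H\,dt+\sqrt{2j}\,dB^{(j)},\qquad\mathcal H=\frac12\|\xi\|^2+\frac1\tau\ell\Big(\sum_{j\le J}f^{(j)}(X)\Big).
$$

This finite-dimensional Langevin diffusion preserves the law proportional to $e^{-\mathcal H}$, which is its reweighted initial law. As $J\to\infty$, the Volterra kernel converges uniformly and the Gaussian input converges in mean square. By Gronwall's inequality, each $f_t^{(j)}$ converges in probability to its untruncated version. The weights converge boundedly, so invariance passes to the limit. ∎

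### A.6 Proof of Lemma 5.6

The case $j=2$ is immediate. Let $k=j-2>0$, $A=\|\rho\|_\infty$ and $I=\int_0^1z\sqrt{1-z^k}\,dz$. The function $|\rho|$ rises from $0$ to $A$ and returns to $0$. By the arithmetic–geometric mean inequality,

$$
2-A^{-k}\int|\rho|^j=\int\Big[\rho'^2+\rho^2\big(1-|\rho/A|^k\big)\Big]\ge2\int|\rho'||\rho|\sqrt{1-|\rho/A|^k}\ge4IA^2.\tag{A.2}
$$

Hence $\frac j2\int|\rho|^j\le jA^k(1-2IA^2)$. The right side is largest at $A_*^2=k/(2jI)$, where it equals $2A_*^k$. With $\epsilon=2/k$, integration by parts gives $I=\frac14\int_0^1t^\epsilon(1-t)^{-1/2}dt$. Therefore

$$
A_*^{-2}=\frac{\Gamma(3/2)\Gamma(2+\epsilon)}{\Gamma(3/2+\epsilon)},\qquad2A_*^k=\gamma_j.
$$

Now take $\rho=A_*\operatorname{sech}^{2/k}(kt/2)$. It satisfies $|\rho'|=\rho\sqrt{1-(\rho/A_*)^k}$ and $\rho-\rho''=\frac j2A_*^{-k}\rho^{j-1}$. The second equation shows that $E:=\int(\rho^2+\rho'^2)$ equals $\frac j2A_*^{-k}\int\rho^j$. The first makes both inequalities in (A.2) equalities, so $E(1-2/j)=4IA_*^2$. Thus $E=2$ and $\frac j2\int\rho^j=\gamma_j$.

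Lastly, $\gamma_j=2e^{-\varphi(\epsilon)/\epsilon}$, where

$$
\varphi(\epsilon)=\log\Gamma(2+\epsilon)-\log\Gamma(3/2+\epsilon)+\log\Gamma(3/2).
$$

The digamma function is increasing and concave, so $\varphi$ is increasing and concave, with $\varphi(0)=0$. As $\epsilon\downarrow0$, the positive ratio $\varphi(\epsilon)/\epsilon$ therefore increases to $\varphi'(0)=2\log2-1$. Hence $\gamma_j<2$ for $j\ge3$, and $\gamma_j\downarrow e/2$. ∎

### A.7 Proof of Lemma 5.7

Let $v_l(c)=\Sigma_1^l(q,q)>0$, and let $\hat h_{lp}(c)$ be the normalized Hermite coefficients of the odd function $h(\sqrt{v_l(c)}\,\cdot)$. Then (3.4) reads

$$
\Sigma_r^{l+1}=r\,c_{l+1}c'_{l+1}\sum_{p\text{ odd}}\hat h_{lp}(c)\hat h_{lp}(c')\left(\frac{\Sigma_r^l}{\sqrt{v_l(c)v_l(c')}}\right)^p.
$$

We claim that $\Sigma^l_r$ is a power series in $r$ and $\langle x,x'\rangle$ whose coefficients are positive semidefinite kernels in $(c,c')$. We also claim that, apart from one term $r^l\langle x,x'\rangle$, only terms $r^j\langle x,x'\rangle^k$ with $j>l$ and odd $k\ge3$ occur.

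This is clear for $l=1$. If it holds for $l$, the absolute values of the coefficients sum to at most $\sqrt{v_l(c)v_l(c')}$, so the substitution above converges absolutely. Products preserve positive semidefiniteness, and every $p\ge3$ produces only terms with $j>l+1$ and odd $k\ge3$. The claim follows.

Gaussian integration by parts gives $\hat h_{l1}=\sqrt{v_l}\,\mathbb Eh'(\sqrt{v_l}N)$. The leading coefficient is therefore $\phi(c)\phi(c')$, with

$$
\phi(c)=\prod_{l\le L}c_l\prod_{l<L}\mathbb Eh'\big(\sqrt{v_l(c)}\,N\big)>0.
$$

Along $c=(c_1,1,\dots,1)$ with $c_1\to0$, both $v(c)$ and $\phi(c)^2$ are asymptotic to $c_1^2h'(0)^{2(L-1)}$. ∎

## Appendix B: Proof of Proposition 4.4

Let $b_t^\alpha=(y-\alpha\mathbb E\psi(z_t,X))/\kappa$. The sum of the training loss and the Kullback–Leibler penalty is nonincreasing along the mean-field equation (Chen et al., 2020, Appendix A). The penalty and the output vanish initially, so $\|b_t^\alpha\|\le\|y\|/\kappa$.

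Let $z^0_t=(\theta^0_t,u^0_t)$ be the free path. Then

$$
z_t-z_t^0=\frac1\alpha\int_0^te^{-(t-s)}\sum_ib^\alpha_{s,i}\nabla\psi(z_s,x_i)\,ds.
$$

Since $\partial_u\psi$ is bounded, $|u_t-u_t^0|\le C/\alpha$. The first two derivatives of $\psi$ are bounded by $C(1+|u|)$. For $\alpha\ge1$ it follows that

$$
\sup_{t\le T}\|z_t-z_t^0\|\le C\Big(1+\sup_{t\le T}|u_t^0|\Big)\Big/\alpha,
$$

and the supremum on the right has all moments.

We have $\mathbb E\psi(\bar z^0,q)=0$ and $\mathbb E\langle\nabla\psi(\bar z^0,q),\nabla\psi(z_s^0,x_i)\rangle=\Theta_{\rho(s)}(q,x_i)$. Expanding $\psi$ at $\bar z^0$ and $\nabla\psi$ at $z_s^0$ therefore gives

$$
\alpha\mathbb E\psi(\bar z,q)=\int_0^T\rho_+(s)\Theta_{\rho(s)}(q,X)\,b_s^\alpha\,ds+O(1/\alpha).
$$

The error is uniform over the windows $\delta_t$, $t\le T$. Gronwall's inequality then gives $\sup_{t\le T}\|b_t^\alpha-b_t\|=O(1/\alpha)$, where $b$ solves (3.5) with $\tau=0$. Comparison with (5.4) proves the first claim.

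For the second claim, put $e_j(t)=\int_0^tje^{-j(t-s)}b_s\,ds-a$ and $\mathbf K_j=K^{(j)}(X,X)$. Then

$$
\dot e_j=-j\Big(e_j+\kappa^{-1}\sum_k\mathbf K_ke_k\Big).
$$

The $e_j$ are locally bounded uniformly in $j$, and $\sum_j\|\mathbf K_j\|_2<\infty$. We may thus differentiate $\mathcal V=\sum_jj^{-1}e_j^\top\mathbf K_je_j$ term by term:

$$
\dot{\mathcal V}=-2\sum_je_j^\top\mathbf K_je_j-\frac2\kappa\Big\|\sum_j\mathbf K_je_j\Big\|^2\le-2\mathcal V.
$$

By Cauchy–Schwarz,

$$
\sum_j\big|f_t^{(j)}(q)-K^{(j)}(q,X)a\big|\le\Big(\mathcal V(t)\sum_jjK^{(j)}(q,q)\Big)^{1/2}=O(e^{-t}).
$$

All the measures $|\nu_j|$ are dominated by one finite measure on $[0,T]$. For nontrivial windows this follows from $\|\rho\|_\infty<1$, and for trivial ones $|\nu_j|=|w|$. Delaying the window translates every $\nu_j$, so integrating the last bound proves the claim. ∎

## References

- Avidan, Y., Li, Q. and Sompolinsky, H. (2023). Connecting NTK and NNGP: A unified theoretical framework for wide neural network learning dynamics. arXiv:2309.04522.
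- Bordino, A., Favaro, S. and Fortini, S. (2023). Non-asymptotic approximations of Gaussian neural networks via second-order Poincaré inequalities. arXiv preprint.
- Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields* 143.
- Chen, Z., Cao, Y., Gu, Q. and Zhang, T. (2020). A generalized neural tangent kernel analysis for two-layer neural networks. *NeurIPS*.
- Daniely, A., Frostig, R. and Singer, Y. (2016). Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *NeurIPS*.
- Granziol, D., Wan, X., Albanie, S. and Roberts, S. (2020). Iterative averaging in the quest for best test error. arXiv:2003.01247.
- Hron, J., Bahri, Y., Novak, R., Pennington, J. and Sohl-Dickstein, J. (2020). Exact posterior distributions of wide Bayesian neural networks. arXiv:2006.10541.
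- Izmailov, P., Podoprikhin, D., Garipov, T., Vetrov, D. and Wilson, A. G. (2018). Averaging weights leads to wider optima and better generalization. *UAI*.
- Jacot, A., Gabriel, F. and Hongler, C. (2018). Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*.
- Jeffares, A., Curth, A. and van der Schaar, M. (2024). Deep learning through a telescoping lens. arXiv:2411.00247.
- Jordan, K., Sedghi, H., Saukh, O., Entezari, R. and Neyshabur, B. (2023). REPAIR: Renormalizing permuted activations for interpolation repair. *ICLR*.
- Liu, C., Zhu, L. and Belkin, M. (2020). On the linearity of large non-linear models: When and why the tangent kernel is constant. *NeurIPS*.
- Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization* 30.
- Ramé, A. et al. (2022). Diverse weight averaging for out-of-distribution generalization. arXiv:2205.09739.
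- Sz.-Nagy, B. (1941). Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung. *Acta Scientiarum Mathematicarum (Szeged)* 10.
- Wortsman, M. et al. (2022). Model soups: Averaging weights of multiple fine-tuned models improves accuracy without increasing inference time. *ICML*.
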